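# TRUNCATED CONFORMAL PREDICTION REVISITED: A SHORT PROOF OF THE SET-SIZE THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Truncated conformal prediction deletes small class probabilities and renormalizes the rest before calibration. Its main theorem states that, under five conditions, truncation does not enlarge the prediction set of a given test point. In this paper, we prove that theorem in a few lines by comparing two numbers: the mass discarded at the test point and the mass discarded at the calibration sample that sets the threshold. We show that: (i) the theorem holds at every fixed test point, without its case distinction or its monotonicity condition; (ii) a finite-sample version with an explicit remainder holds at all test points simultaneously; and (iii) the remainder cannot be dropped from the simultaneous version, even when all five conditions hold.

## 1 INTRODUCTION

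Conformal prediction (CP) turns a classifier into a set predictor with guaranteed coverage (Vovk et al., 2005), and smaller sets are more informative. The paper *Truncated Conformal Prediction: A Sparsity-Aware Framework for Classification*, cited below as TCP, proposes to shrink these sets by truncating and renormalizing the softmax output. Its main result, TCP Theorem 4, concludes that the size $L_\lambda$ at truncation level $\lambda$ is at most the size $L_0$ without truncation.

The original proof studies a gap function of the logits. One lemma differentiates this function and solves a quadratic inequality, and a second bounds its increments in three cases. The mean value theorem and a comparison of thresholds then yield a bound on set sizes. Yet truncation merely divides the surviving probabilities by a common factor. This raises a question:

*Can the set-size theorem be read off from that factor alone?*

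It can. **Firstly**, a single chain of inequalities gives $L_\lambda\le L_0$ whenever the test point loses at least as much mass as the sample that sets the threshold. The hypotheses of TCP Theorem 4 force this to happen (Theorem 2). The proof needs no auxiliary lemma, gradient formula, or case analysis. **Secondly**, the same observation gives an explicit bound for all test points at once (Theorem 3). **Finally**, we settle the meaning of the original statement, which contains a little-$o$ hypothesis but names no limit. We follow its order of quantifiers, fixing the test point first. The stronger reading, in which the test point may move along the limit, is false (Example 4).

## 2 RELATED WORK

The sets studied here are the adaptive prediction sets (APS) of Romano et al. (2020). Angelopoulos et al. (2021) reduce the influence of small probabilities on these sets through a rank penalty. Campos et al. (2025) connect CP with sparse activations, and Kotla & Kotla (2025) apply APS after masking a fixed part of a vocabulary and renormalizing.

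The closest analyses concern temperature scaling. Xi et al. (2025) bound its effect on the expected set size. Dabah & Tirer (2025) treat individual test points by comparing the change in their cumulative probabilities with the change in the threshold. TCP adapts this additive comparison to truncation and credits its conditions (C4) and (C5) to similar ones in that work.

The argument in TCP is the only earlier one for this theorem that we know of. We take the setting and the comparison with a single calibration sample from TCP and Dabah & Tirer (2025). The renormalized partial sums in eq. (2) also appear in the proof of TCP Lemma 12, where they are differentiated. Our simplification is to compare their denominators directly.

## 3 TRUNCATION AND CONFORMAL PREDICTION IN CLASSIFICATION

In this section, we recall the setting of TCP and record the identity on which our proofs rest.

**Notations.** There are $K\ge2$ classes. An input $x$ has logits $z=z(x)$ and estimated probabilities $\sigma(z)$, where $\sigma_i(z)=e^{z[i]}/\sum_j e^{z[j]}$. As in TCP, there are no ties, and coordinates are listed in decreasing order. We write $p_1(x)>\dots>p_K(x)>0$ for these probabilities and $P_c(x)=\sum_{i\le c}p_i(x)$. Let $\Delta z=z[1]-z[2]$ and $z[-1]=(z[2],\dots,z[K])$.

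**Truncation-Normalization Operator.** For $\lambda>0$, the operator $T_\lambda$ keeps the entries exceeding $\min\{\lambda,p_2(x)\}$, sets the others to zero, and renormalizes. Thus the first entry is always kept, and an entry $i\ge2$ is kept exactly when $p_i(x)>\lambda$. Let $S_\lambda(x)$ be the number of entries kept.

**Definition 1** (Discarded Mass). *The mass discarded at $x$ is*

$$\varepsilon(x)=\sum_{i>S_\lambda(x)}p_i(x)\in[0,1). \tag{1}$$

Each kept entry is divided by $1-\varepsilon(x)$. The partial sums of the truncated vector therefore equal $P_c(x)/(1-\varepsilon(x))$ for $c\le S_\lambda(x)$, and equal $1$ afterwards. In one formula,

$$P^\lambda_c(x)=\min\Big\{1,\ \frac{P_c(x)}{1-\varepsilon(x)}\Big\}. \tag{2}$$

**Conformal Prediction in Classification Tasks.** If the label $y$ has rank $c$ at $x$, the APS score of $(x,y)$ is $P_c(x)$ before truncation and $P_c^\lambda(x)$ after it. Given $n$ calibration samples and $k=\lceil(1-\alpha)(n+1)\rceil\le n$, the thresholds $\hat q^0$ and $\hat q^\lambda$ are the $k$-th smallest scores before and after truncation. Put

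$$\ell_x(t)=\min\{c:P_c(x)\ge t\},\qquad \min\emptyset=\infty.$$

The set sizes in TCP Theorem 4 are

$$L_0=\ell_x(\hat q^0),\qquad L_\lambda=\min\{c:P^\lambda_c(x)\ge\hat q^\lambda\}.$$

Its hypotheses also involve the gap function $g(z;\lambda,M)=\sum_{i\le M}[\sigma_i(z)-T_\lambda(\sigma(z))_i]$.

## 4 SET SIZE UNDER TRUNCATION AND THEORETICAL GUARANTEES

In this section, we state the set-size theorem (Section 4.1), give its uniform version (Section 4.2), and show that the latter needs a remainder (Section 4.3). The proofs are in Appendix A.

### 4.1 IMPACT OF TRUNCATION ON SIZE

**Theorem 2** (TCP Theorem 4). *Fix a test point $x$ with logits $z$. Consider a sequence of calibration sets and parameters $0<\lambda\le\delta$, with the index suppressed, such that:*

*(C1) The true label of every sample has estimated probability greater than $\delta$.*

*(C2) Both $\hat q^0$ and $\hat q^\lambda$ are scores of one calibration sample $(x^q,y^q)$, with logits $z^q$.*

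*(C3) $\varepsilon(x^q)=o(\delta)$.*

*(C4) $z^q[1]>z[1]$, and for all $z'=\theta z^q+(1-\theta)z$ with $\theta\in[0,1]$ and all $1\le M\le L_\lambda$,*

$$\big|\nabla_{z[1]}g(z';\lambda,M)\,(z^q[1]-z[1])\big|>\big|\nabla_{z[-1]}g(z';\lambda,M)^\top(z^q[-1]-z[-1])\big|.$$

*(C5) Across samples, $\Delta z$ increases with the untruncated score.*

*Then, from some index on,*

$$L_\lambda\le L_0.$$

*In particular, this holds in both cases listed in TCP: when $\lambda\ge1/K$, and when $\lambda<1/K$ and $e^{\Delta z}>(K-1)(1-K\lambda)$. More precisely, under (C2) alone, $L_\lambda\le L_0$ at every index where $\varepsilon(x^q)\le\varepsilon(x)$.*

The reason is that truncation scales the partial sums of the test point by $1/(1-\varepsilon(x))$ and the threshold by $1/(1-\varepsilon(x^q))$, capping both at $1$. If the first factor is at least the second, the threshold is reached no later than before.

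**Explanations of Conditions.** The conditions are those of TCP, with two notational repairs. TCP writes $o(\gamma)$ in (C3), and its proof uses $\gamma$ for the constant $\delta$ of (C1). Any bounded $\gamma$ would serve equally well here. TCP also prints the interpolation in (C4) with first coordinates, whereas $g$ takes a vector; we use the segment required by its eq. (13). Our proof uses (C1) only to know that $\delta<1$. It uses (C4) only to know that some class is discarded at $x$, and it does not use (C5).

### 4.2 A UNIFORM SIZE GUARANTEE

The index in Theorem 2 may depend on $x$. The next result involves no limit.

**Theorem 3** (Finite-Sample Size Bound). *Assume only (C2). For every test point $x$, with $\kappa=\max\{0,\varepsilon(x^q)-\varepsilon(x)\}$,*

$$L_\lambda=\ell_x\big((1-\varepsilon(x))\hat q^\lambda\big)\le\ell_x(\hat q^0+\kappa)
\qquad\text{and}\qquad
L_\lambda\le L_0+\lceil\kappa/\lambda\rceil .$$

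Under (C3), we have $\kappa\le\varepsilon(x^q)=o(\delta)$, so $L_\lambda\le\ell_x(\hat q^0+o(\delta))$ uniformly in $x$. This is the last displayed inequality of the original proof, now obtained without (C1), (C4) or (C5). Moreover, once $\varepsilon(x^q)\le\lambda$, no test point gains more than one label.

### 4.3 AN EXAMPLE WHERE THE REMAINDER IS NEEDED

The original proof ends by dropping the $o(\delta)$ inside the step function $\ell_x$. This cannot be done uniformly in $x$.

**Example 4** (The Uniform Reading Fails). *There are a fixed model, fixed $K$ and $\lambda\le\delta$, and a family of test points $x_\eta$ and calibration sets, indexed by $\eta\downarrow0$, such that (C1)–(C5) hold but*

$$L_0=4,\qquad L_\lambda=5\qquad\text{for every }\eta.$$

*The level $\lambda$ can be chosen in either of the two cases listed in TCP.*

Thus the test point must be fixed in Theorem 2, and the extra label allowed by Theorem 3 does occur. Neither theorem depends on this example.

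## 5 CONCLUSION

The set-size theorem of truncated CP reduces to a comparison of two discarded masses. This comparison proves the theorem at every fixed test point and gives the remainder needed for a uniform statement. The other claims of TCP, including the growth of set size at large $\lambda$ and oracle recovery, are separate statements and are not treated here.

## REFERENCES

[TCP] *Truncated Conformal Prediction: A Sparsity-Aware Framework for Classification.* Manuscript, authors not listed.

A. N. Angelopoulos, S. Bates, J. Malik, and M. I. Jordan. Uncertainty sets for image classifiers using conformal prediction. *ICLR*, 2021.

M. M. Campos, J. Cálem, S. Sklaviadis, M. A. T. Figueiredo, and A. Martins. Sparse activations as conformal predictors. *AISTATS*, 2025. arXiv:2502.14773.

L. Dabah and T. Tirer. On temperature scaling and conformal prediction of deep classifiers. *ICML*, 2025. arXiv:2402.05806.

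Y. R. Kotla and V. R. Kotla. Conformal prediction sets for next-token prediction in large language models: Balancing coverage guarantees with set efficiency. arXiv:2512.22682, 2025.

Y. Romano, M. Sesia, and E. Candès. Classification with valid and adaptive coverage. *NeurIPS*, 2020.

V. Vovk, A. Gammerman, and G. Shafer. *Algorithmic Learning in a Random World.* Springer, 2005.

H. Xi, J. Huang, K. Liu, L. Feng, and H. Wei. Does confidence calibration improve conformal prediction? *TMLR*, 2025. arXiv:2402.04344.

# Appendix

## A THEORETICAL JUSTIFICATIONS AND COMPUTATIONAL DETAILS

Appendix A.1 contains the whole proof of the main theorem. Appendices A.2 and A.3 establish the two supplementary results.

### A.1 PROOF OF THEOREM 2

*Proof.* Suppose $\varepsilon(x^q)\le\varepsilon(x)$. By eq. (2) at $x$, the bound $P_{L_0}(x)\ge\hat q^0$, and eq. (2) at the sample $x^q$ of (C2),

$$P^\lambda_{L_0}(x)=\min\Big\{1,\frac{P_{L_0}(x)}{1-\varepsilon(x)}\Big\}\ \ge\ \min\Big\{1,\frac{\hat q^0}{1-\varepsilon(x^q)}\Big\}=\hat q^\lambda .$$

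Hence $L_\lambda\le L_0$.

It remains to show that the supposition eventually holds. If nothing were discarded at $x$, every entry of $\sigma(z)$ would exceed $\lambda$, and the same would be true near $z$. Then $g$ would vanish near $z$, and (C4) with $\theta=0$ and $M=1$ would read $0>0$. So the smallest entry is discarded, and $\varepsilon(x)\ge p_K(x)$ at every index. The number $p_K(x)$ is fixed and positive, while $\varepsilon(x^q)\to0$ by (C3) and $\delta<1$. Hence $\varepsilon(x^q)\le\varepsilon(x)$ from some index on. $\square$

### A.2 PROOF OF THEOREM 3

*Proof.* Since $\hat q^\lambda\le1$, eq. (2) shows that $P_c^\lambda(x)\ge\hat q^\lambda$ if and only if $P_c(x)\ge(1-\varepsilon(x))\hat q^\lambda$. This proves the equality. By (C2) and eq. (2), $(1-\varepsilon(x^q))\hat q^\lambda\le\hat q^0$. Therefore $(1-\varepsilon(x))\hat q^\lambda\le\hat q^0+\kappa$, which proves the first inequality.

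For the second, we may assume $L_\lambda>L_0$. As $L_\lambda\le S_\lambda(x)$, each entry with rank strictly between $L_0$ and $L_\lambda$ is kept and exceeds $\lambda$. Thus

$$(L_\lambda-L_0-1)\lambda\le P_{L_\lambda-1}(x)-P_{L_0}(x)<(\hat q^0+\kappa)-\hat q^0=\kappa.$$

Since $L_\lambda-L_0$ is an integer, it is at most $\lceil\kappa/\lambda\rceil$. $\square$

### A.3 COMPUTATIONAL DETAILS FOR EXAMPLE 4

**Construction.** Let $m$ be a sufficiently large integer, which stays fixed as $\eta\downarrow0$. All $O(\cdot)$ terms below have absolute constants. Set

$$S=m+5,\qquad K=6(m+1),\qquad\delta=\frac1K,\qquad\lambda\in\Big\{\frac1K,\ \frac{K-1}{K^2}\Big\}.$$

The first value of $\lambda$ falls in the case $\lambda\ge1/K$. The second falls in the other case, because then $(K-1)(1-K\lambda)<1<e^{\Delta z}$.

Define two nonincreasing probability vectors in $\mathbb R^S$, each ending in $m+1$ equal entries:

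$$\bar a=\tfrac15\big(1,\,1,\,1,\,1,\ \tfrac1{m+1},\dots,\tfrac1{m+1}\big),$$

$$\bar b=\tfrac15\big(1+\tfrac1m,\ 1-\tfrac2{3m},\ 1-\tfrac2{3m},\ 1-\tfrac2{3m},\ \tfrac1m,\dots,\tfrac1m\big).$$

The first four entries of $\bar a$ and the first five of $\bar b$ both sum to $4/5$.

We perturb these vectors to remove ties and to secure (C5). Fix strictly decreasing positive probability vectors $u\in\mathbb R^S$ and $v\in\mathbb R^{K-S}$, and let $f=(3,-1,-1,-1,0,\dots,0)\in\mathbb R^S$. For $0<\eta\le m^{-2}$, put $\eta'=\eta+\eta^2$ and

$$a=(1-\eta^3)\bar a+\eta^3u+(m^{-2}-\eta)f,\qquad p=\big((1-\eta)a,\ \eta v\big),$$

$$b=(1-\eta^3)\bar b+\eta^3u+(m^{-2}-\eta)f,\qquad r=\big((1-\eta')b,\ \eta' v\big).$$

For large $m$, both $p$ and $r$ are strictly decreasing positive probability vectors. The model outputs $z=\log p$ at an input $x_\eta$ with true label $1$, and $z^q=\log r$ at an input $x^q_\eta$ with true label $5$. The calibration set consists of $n$ copies of $(x^q_\eta,5)$.

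For $i\le S$, we have $p_i=\bar a_i(1+O(m^{-2}))$ and $r_i=\bar b_i(1+O(m^{-2}))$. For $i>S$, we have $r_i/p_i=1+\eta$. Hence $d=z^q-z$ satisfies

$$m\,d_i=O(1/m)+\begin{cases}1,&i=1\text{ or }5\le i\le S,\\ -2/3,&2\le i\le4,\\ 0,&i>S.\end{cases} \tag{3}$$

Let $z'$ lie coordinatewise between $z$ and $z^q$, and put $\pi=\sigma(z')$. Then

$$\pi_i=\bar a_i\big(1+O(1/m)\big)\quad(i\le S),\qquad t:=\sum_{i>S}\pi_i=O(m^{-2}). \tag{4}$$

Since $\bar a_i\ge6\delta/5$ and $\lambda$ has order $1/m$, the first $S$ entries of $\pi$ exceed $\delta$ and the others are below $\lambda$. Exactly the first $S$ entries are therefore kept, at $z'$ and near it.

**Set Sizes.** Let $A=a_1+\dots+a_4$ and $B=b_1+\dots+b_5$. Then $B=A+\eta^3u_5=4/5+O(m^{-6})$, and the thresholds are $\hat q^\lambda=B$ and $\hat q^0=(1-\eta')B$. From $A<B<A+a_5$, we get $L_\lambda=5$. On the other hand, $P_3(x_\eta)=3/5+O(m^{-2})<\hat q^0$, while

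$$P_4(x_\eta)-\hat q^0=\eta^2B-(1-\eta)\eta^3u_5>0.$$

Hence $L_0=4$.

**Conditions (C1)–(C3).** Condition (C1) holds because the true labels are among the first $S$. Condition (C2) holds by construction. Condition (C3) holds because $\varepsilon(x^q_\eta)=\eta'\to0$ with $\delta$ fixed.

**Condition (C4).** By eq. (3), $d_1>0$. Let $1\le M\le5$ and $E_c=\sum_{i\le c}e^{z'[i]}$. Near $z'$,

$$g=-\frac{E_M(E_K-E_S)}{E_SE_K}<0,$$

so that

$$\partial_i\log|g|=\pi_i\left(\frac{\mathbb I_{\{i\le M\}}}{\pi_1+\dots+\pi_M}+\frac{\mathbb I_{\{i>S\}}}{t}-\frac{\mathbb I_{\{i\le S\}}}{1-t}-1\right).$$

Put $w_i=m\,d_i\,\partial_i\log|g|$. The inequality in (C4) is equivalent to $|w_1|>|\sum_{i\ge2}w_i|$. With $j=\min\{M,4\}$, eq. (4) gives $\pi_1+\dots+\pi_M=j/5+O(1/m)$. Writing $\approx$ for equality up to $O(1/m)$, eqs. (3) and (4) give

$$w_1\approx\frac1j-\frac25,\qquad
\sum_{i=2}^4w_i\approx-\frac23\Big(\frac{j-1}j-\frac65\Big),\qquad
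\sum_{i=5}^Sw_i\approx-\frac25,\qquad
\sum_{i>S}w_i\approx0.$$

Adding the last three, $\sum_{i\ge2}w_i\approx\frac23(\frac1j-\frac25)$. Since $|\frac1j-\frac25|\ge\frac1{15}$ for $1\le j\le4$, condition (C4) holds for large $m$, uniformly in $\eta$ and $z'$.

**Condition (C5).** Fix such an $m$. The samples $(x_\eta,1)$ and $(x^q_\eta,5)$ have scores $(1-\eta)a_1$ and $(1-\eta')B$, and logit gaps $\log(a_1/a_2)$ and $\log(b_1/b_2)$. All four are smooth functions of $\eta$ near $0$, with negative derivative at $0$. At $\eta=0$, the first sample has both a strictly smaller score and a strictly smaller gap than the second. Restrict $\eta$ to a sufficiently small interval $(0,\eta_0)$. The gap is then a strictly increasing function of the score over the entire family of samples, which is (C5). $\square$

**Remark 5.** For $M=1$, the computation gives $w_1>0$, and hence $\nabla_{z[1]}g<0$, even when $\lambda=1/K$. So TCP Lemma 12, which asserts a positive derivative in this case, does not hold as stated. The proof in Appendix A.1 does not depend on this sign.
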